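\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{On the High--SNR Thresholds of Generalized Minimum Distance Decoding: A Proof by Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a binary linear code of minimum distance $d$ on the Additive White Gaussian Noise channel with antipodal signaling, decoded in $z$ error/erasure trials with fixed thresholds. Senger, Sidorenko and Zyablov \cite{ssz} characterized, by a system of $z$ equations, the thresholds which minimize the high--SNR approximation of the decoding error probability. We give a short and complete proof of their theorem for all $d$ and $z$. The $d$ smallest received symbols are paired from the outside inwards, which reduces the problem to two symbols. This replaces the multinomial expansion, the simplifying assumption and the linear program of the original derivation. If $d$ is even or $d\geq 2z+1$, we also show that at high SNR the same thresholds minimize the exact error probability up to a factor independent of the SNR. For $d=3$ and $z=2$ they do not.
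\end{abstract}

\section{Introduction}\label{sec:intro}

{\em Generalized Minimum Distance (GMD)} decoding originates in Forney's work of 1966 \cite{forney}. It makes reliability information available to an algebraic decoder by running that decoder several times, with more and more of the doubtful symbols erased. In the variant of Blokh and Zyablov \cite{bz}, every trial has its own fixed reliability threshold. Decoders with fewer trials than Forney's were investigated by Weber and Abdel--Ghaffar \cite{wa} under the name {\em reduced} GMD decoding.

Senger, Sidorenko and Zyablov \cite{ssz} asked where the thresholds should be placed for {\em Binary Phase Shift Keying (BPSK)} on the {\em Additive White Gaussian Noise (AWGN)} channel at high signal--to--noise ratio (SNR). Their main result, \cite[Theorem~2]{ssz}, says that $z$ thresholds are optimal precisely when $z+1$ explicit probabilities coincide. The derivation, based on an approach of Zyablov \cite{zyablov}, writes the error probability as a multinomial sum over $2z+1$ counters subject to $z$ inequalities. It assumes that all these inequalities are tight, retains the largest term and solves a linear program. Optimality refers to the resulting approximation, and is inferred from the fact that probabilities add up to one. The later extensions to other decoders \cite{ssbz10}, \cite{ssbz11} take the same route.

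In this paper we reach the same approximation by sorting. If all trials fail, then the $k$-th and the $(d+1-k)$-th smallest quantized symbols have a non--positive sum, for every $k\leq d$. A single inequality for two symbols then bounds the error probability, with no counters, no tightness assumption and no linear program. The theorem follows by comparing two partitions of the unit interval. This step also shows that the equations have a solution, which is taken for granted in \cite{ssz}.

The equations and the idea of equalizing the competing terms belong to \cite{ssz}. Our comparison of partitions is the classical balancing argument of segmented minimax approximation, see Lawson \cite{lawson}, and the geometric mean in Lemma~\ref{lem:two} is the device behind the Bhattacharyya bound. Order statistics were applied to GMD decoding by Agrawal and Vardy \cite{av}. Our contribution is the pairing, for which we know no earlier use in this problem.

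Section~\ref{sec:def} fixes the model, and Section~\ref{sec:two} treats two symbols. Section~\ref{sec:n} passes to $n$ symbols and completes the proof. Section~\ref{sec:exact}, which the proof does not need, goes beyond \cite{ssz} and examines the exact error probability. We conclude in Section~\ref{sec:concl}.

\section{Definitions and Notations}\label{sec:def}

Fix a binary linear code of length $n$ and minimum distance $d$, and a number $z\geq 1$ of trials. By symmetry we may suppose that all transmitted symbols are $+1$. The received symbols are then independent Gaussian variables with mean $1$ and standard deviation $\sigma$. We write $f$ for their density, $F$ for their distribution function and $p_\sigma(s,t):=F(t)-F(s)$. For fixed $-\infty\leq s<t<1$ we have the standard estimate
\begin{equation}\label{eq:tail}
-2\sigma^2\ln p_\sigma(s,t)\longrightarrow(1-t)^2\qquad(\sigma\to0).
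\end{equation}

A {\em threshold set} $\cT$ consists of numbers $0\leq T_1\leq\cdots\leq T_z\leq 1$. Ties are admitted for convenience; the optimal set will have none. Trial $i$ erases the symbols $y$ with $|y|\leq T_i$ and decides the others by their sign. Its {\em Bounded Minimum Distance} decoder returns the transmitted codeword if and only if $2\epsilon+\tau<d$, where $\epsilon$ counts errors and $\tau$ erasures. As in \cite{ssz}, the {\em decoding error probability} $P_\sigma(\cT)$ is the probability that no trial does so.

The {\em level} of a received symbol $y$ is
\[
\ell(y):=\operatorname{sgn}(y)\cdot\#\{i: T_i<|y|\}\in\{-z,\ldots,z\}.
\]
The function $\ell$ is odd and non--decreasing. In trial $i$, a symbol of level $a$ is an error if $a\leq -i$ and an erasure if $|a|<i$. Hence, in this trial,
\begin{equation}\label{eq:count}
2\epsilon+\tau=\#\{\text{levels}\leq -i\}+\#\{\text{levels}<i\}.
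\end{equation}
Let $\pi_a$ be the probability of level $a$, and put
\begin{align*}
q_0&:=\pi_0^2=p_\sigma(-T_1,T_1)^2,\\
q_i&:=\pi_{-i}\pi_i=p_\sigma(-T_{i+1},-T_i)\,p_\sigma(T_i,T_{i+1}),\\
q_z&:=\pi_{-z}=p_\sigma(-\infty,-T_z),
\end{align*}
where $0<i<z$. Finally, let
\[
M=M(\cT):=\max\{q_0,\ldots,q_z\}.
\]

The high--SNR approximation of $P_\sigma$ which is minimized in the proof of \cite[Theorem~2]{ssz} is exactly $M^{d/2}$. Accordingly, we call $\cT$ {\em optimal} if it minimizes $M^{d/2}$. Lemma~\ref{lem:n} below derives this approximation independently of \cite{ssz}.

\section{The Two Symbols Case}\label{sec:two}

Two opposite levels occur together with probability at most $M$, by definition. Pairs of levels with a negative sum obey the same bound.

\begin{lemma}\label{lem:two}
If $a+b\leq0$, then $\pi_a\pi_b\leq M$.
\end{lemma}
\begin{IEEEproof}
The case $a+b=0$ is clear. If $a+b<0$, then symbols $y,y'$ of levels $a,b$ satisfy $\ell(y)<\ell(-y')$. Thus $y+y'<0$, and
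\[
\frac{f(y)f(y')}{f(-y)f(-y')}=e^{2(y+y')/\sigma^2}<1.
\]
Integration gives $\pi_a\pi_b\leq\pi_{-a}\pi_{-b}$, and therefore $(\pi_a\pi_b)^2\leq(\pi_a\pi_{-a})(\pi_b\pi_{-b})\leq M^2$.
\end{IEEEproof}

We can now say how small $\sigma$ has to be. Call the channel {\em good} if
\[
F(0)^2>(z+1)^2F(-1).
\]
By (\ref{eq:tail}), this holds for all sufficiently small $\sigma$. The lemma with $a=b$ gives $F(0)\leq\sum_{a\leq0}\pi_a\leq(z+1)\sqrt M$. So on a good channel every threshold set satisfies
\begin{equation}\label{eq:good}
M\geq F(0)^2/(z+1)^2>F(-1).
\end{equation}

\section{The General $n$ Symbols Case}\label{sec:n}

We now show that every decoding error is built from pairs as in Lemma~\ref{lem:two}. Let $K:=\binom nd(2z+1)^d$, a number which depends neither on $\sigma$ nor on the threshold locations.

\begin{lemma}\label{lem:n}
For every $\sigma>0$ and every threshold set,
\[
M^{\lceil d/2\rceil}\leq P_\sigma\leq K M^{d/2}.
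\]
\end{lemma}
\begin{IEEEproof}
Sort the received levels as $a_1\leq\cdots\leq a_n$. If all trials fail, then
\begin{equation}\label{eq:pair}
a_k+a_{d+1-k}\leq0\qquad\text{for }k=1,\ldots,d.
\end{equation}
Indeed, suppose that one of these sums is positive, where w.l.o.g.\ $k\leq d+1-k$. Then $i:=a_{d+1-k}\geq1$ and $a_k>-i$. By (\ref{eq:count}), trial $i$ has $2\epsilon+\tau\leq(k-1)+(d-k)<d$ and succeeds.

By Lemma~\ref{lem:two}, prescribed levels obeying (\ref{eq:pair}) appear at $d$ prescribed positions with probability
\[
\prod_{k=1}^d\pi_{a_k}=\prod_{k=1}^d\sqrt{\pi_{a_k}\pi_{a_{d+1-k}}}\leq M^{d/2}.
\]
There are at most $K$ ways to choose the positions and assign levels to them, which gives the upper bound.

For the lower bound, fix $i\in\{0,\ldots,z\}$. Give $\lceil d/2\rceil$ fixed positions the level $-i$ and, if $i<z$, give $\lfloor d/2\rfloor$ further positions the level $i$. Trials $j\leq i$ see at least $\lceil d/2\rceil$ errors, and trials $j>i$ see at least $d$ erasures. Hence $P_\sigma\geq q_i^{\lceil d/2\rceil}$.
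\end{IEEEproof}

It remains to minimize $M$. The thresholds cut $[0,1]$ into the intervals
\[
I_0=[0,T_1],\quad I_1=[T_1,T_2],\quad\ldots,\quad I_z=[T_z,1].
\]
Each $q_i$ depends only on $I_i$. It is continuous in the endpoints and grows strictly when $I_i$ is enlarged. If $I_i$ is a single point, then $q_i$ equals $0$ or $F(-1)$.

The following is \cite[Theorem~2]{ssz}. For $z=1$ it is \cite[Theorem~1]{ssz}.

\begin{theorem}\label{thm:main}
On a good channel, and so for all sufficiently small $\sigma$, a threshold set minimizes the high--SNR error probability $M^{d/2}$ if and only if
\begin{equation}\label{eq:system}
q_0=q_1=\cdots=q_z.
\end{equation}
There is exactly one such set, and it satisfies $0<T_1<\cdots<T_z<1$.
\end{theorem}
\begin{IEEEproof}
By compactness, $M$ attains its minimum $\lambda$. By (\ref{eq:good}), an interval $I_i$ with $q_i=\lambda$ has positive length. Choose a minimizer $\cT$ for which as few $q_i$ as possible equal $\lambda$. If some are smaller, there are neighboring indices $i,j$ with $q_i=\lambda>q_j$. Move the common endpoint of $I_i$ and $I_j$ slightly into $I_i$. Then $q_i$ and $q_j$ are both below $\lambda$ and the other values are unchanged. This contradicts the minimality of $\lambda$ or the choice of $\cT$. So $\cT$ solves (\ref{eq:system}), and all its intervals have positive length.

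Let $\cS\neq\cT$ be any other threshold set. Some interval of $\cS$ strictly contains the corresponding interval of $\cT$: take $I_{j-1}$ for the first $j$ with $S_j>T_j$ or, if there is none, $I_j$ for the last $j$ with $S_j<T_j$. The same holds with $\cS$ and $\cT$ exchanged. Hence
\begin{equation}\label{eq:sandwich}
\min_i q_i(\cS)<\lambda<\max_i q_i(\cS),
\end{equation}
so $\cS$ is neither a minimizer nor a solution of (\ref{eq:system}).
\end{IEEEproof}

The theorem can be pictured in the plane of two received symbols. The pairs with $\ell(y)+\ell(y')\leq0$ form a staircase which covers the half--plane $y+y'\leq0$. Its bounded steps are squares with a diagonal on the line $y+y'=0$, and their probabilities are $q_0,\ldots,q_{z-1}$. Each of the two unbounded steps has probability $\pi_zq_z$. Apart from the factor $\pi_z$, the optimal thresholds make all steps equally likely.

\section{The Exact Error Probability}\label{sec:exact}

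We now ask how far Theorem~\ref{thm:main} carries over from $M^{d/2}$ to $P_\sigma$ itself. For odd $d$ the two exponents in Lemma~\ref{lem:n} differ, because the middle symbol in (\ref{eq:pair}) has no partner, and this turns out to matter.

In this section the channel is good, $\cT$ is the solution of (\ref{eq:system}) and $\lambda=M(\cT)$. We use two standard facts about the Gaussian distribution: $\ln F$ is concave, and the bounds on Mills' ratio \cite{birnbaum} give
\begin{equation}\label{eq:mills}
1-t\leq\sigma^2(\ln F)'(t)\leq1-t+\sigma\qquad(t\leq1).
\end{equation}

\begin{theorem}\label{thm:exact}
(a) If $d$ is even or $d\geq2z+1$, then $P_\sigma(\cT)\leq K\,P_\sigma(\cS)$ for every threshold set $\cS$.

(b) Let $d$ be even or $d\geq2z+3$. Fix $n,d,z$, let $\sigma\to0$ and let $\cS$ depend on $\sigma$. Then $P_\sigma(\cS)=O(P_\sigma(\cT))$ if and only if $S_i=T_i+O(\sigma^2)$ for $i=1,\ldots,z$.
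\end{theorem}
\begin{IEEEproof}
Put $S_0:=-S_1$ and $S_{z+1}:=\infty$, and likewise for $\cT$. For $0\leq i\leq z$, say that an ordered pair of symbols has {\em type $i$} if its levels satisfy $a\leq-i$ and $b\leq i$. This has probability $u_i(\cS):=F(-S_i)F(S_{i+1})$. By Lemma~\ref{lem:two}, every threshold set satisfies
\begin{equation}\label{eq:u}
q_i\leq u_i\leq(2z+1)^2M.
\end{equation}
In every trial, a pair of any type contributes at least $2$ to (\ref{eq:count}), and a symbol of level at most $0$ contributes at least $1$.

(a) Let first $d=2m+1$ with $m\geq z$, and let $k\in\{0,\ldots,z\}$ be the first index with $S_{k+1}\geq T_{k+1}$. Take one symbol of level at most $0$, one pair of each type $1,\ldots,k$, and $m-k$ pairs of the most likely type. These $d$ symbols make all trials fail. So $P_\sigma(\cS)\geq A(\cS)M(\cS)^{m-k}$, where
\begin{align*}
A(\cS)&:=F(S_1)\prod_{i=1}^ku_i(\cS)\\
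&\phantom{:}=F(S_{k+1})\prod_{i=1}^kF(S_i)F(-S_i).
\end{align*}
As $\ln F$ is concave, $F(t)F(-t)$ is non--increasing for $t\geq0$. The choice of $k$ thus gives $A(\cS)\geq A(\cT)$. Moreover $A(\cT)\geq\lambda^{k+1/2}$, since $F(T_1)\geq\sqrt\lambda$ and $u_i(\cT)\geq\lambda$. We obtain
\begin{equation}\label{eq:lower}
P_\sigma(\cS)\geq\lambda^{d/2}\bigl(M(\cS)/\lambda\bigr)^r\geq\lambda^{d/2}
\end{equation}
with $r=m-k\geq0$. For even $d$, Lemma~\ref{lem:n} gives (\ref{eq:lower}) with $r=d/2$. Together with $P_\sigma(\cT)\leq K\lambda^{d/2}$, this proves (a).

(b) Now $r\geq1$. By (\ref{eq:lower}) and Lemma~\ref{lem:n}, the relation $P_\sigma(\cS)=O(P_\sigma(\cT))$ is equivalent to $M(\cS)=O(\lambda)$. By (\ref{eq:u}), this in turn holds if and only if all the numbers
\[
L_i:=\ln u_i(\cS)-\ln u_i(\cT),\qquad i=0,\ldots,z,
\]
are bounded above.

Since $F(-T_z)=\lambda$, (\ref{eq:good}) and (\ref{eq:tail}) show that $T_z<1/2$ for small $\sigma$. For $\sigma\leq1$, (\ref{eq:mills}) shows that the mean slope of $\sigma^2\ln F$ between a point of $[-1/2,1/2]$ and a point of $[-1,1]$ lies in $[1/4,3]$. Write $\delta_i:=(S_i-T_i)/\sigma^2$ for $i\leq z$, so that $\delta_0=-\delta_1$, and put $\delta_{z+1}:=0$. Then
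\[
L_i=\beta_i\delta_{i+1}-\alpha_i\delta_i\quad\text{with }\alpha_i,\beta_i\in[1/4,3].
\]
If the $\delta_i$ are bounded, so are the $L_i$. Conversely, upper bounds on $L_0,\ldots,L_{z-1}$ successively bound $\delta_1,\ldots,\delta_z$ from above, and upper bounds on $L_z,\ldots,L_1$ successively bound $\delta_z,\ldots,\delta_1$ from below.
\end{IEEEproof}

Some condition on $d$ is necessary here. Let $d=3$ and $z=2$, and call $-2\sigma^2\ln p$ the {\em exponent} of a probability $p$.

For $\cS=\{0,1/4\}$, the exponent of $M(\cS)$ tends to $25/16$ by (\ref{eq:tail}). Condition (\ref{eq:pair}) reads $a_1+a_3\leq0$ and $a_2\leq0$, so the union bound in Lemma~\ref{lem:n} gives $P_\sigma(\cS)\leq KF(0)M(\cS)$. The exponent of $P_\sigma(\cS)$ is therefore at least $41/16-o(1)=2.5625-o(1)$.

For the set $\{0.08,0.3\}$, the exponents of $q_0,q_1,q_2$ tend to $1.6928$, $1.6564$ and $1.69$. By (\ref{eq:sandwich}), the exponent of $\lambda$ is below $1.7$ for small $\sigma$. Three symbols of level $0$ cause a decoding error, so $P_\sigma(\cT)\geq\lambda^{3/2}$, and the exponent of $P_\sigma(\cT)$ is below $2.55$. Hence $P_\sigma(\cT)/P_\sigma(\cS)\to\infty$ as $\sigma\to0$. For unrestricted $d$ and $z$, the theorem of \cite{ssz} must therefore be read as a statement about the high--SNR approximation, as it is in Theorem~\ref{thm:main}.

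\section{Conclusions and Outlook}\label{sec:concl}

We proved the threshold equations of Senger, Sidorenko and Zyablov by pairing the sorted received symbols and comparing partitions of $[0,1]$. On a good channel the equations have exactly one solution, which is the only minimizer of the high--SNR approximation. If $d$ is even or $d\geq2z+1$, it also minimizes the exact error probability up to the factor $K$.

We made no attempt to reduce $K$, and we did not determine the best thresholds for the exact error probability when $d$ is odd and smaller than $2z+1$. It would also be of interest to see whether larger groups of symbols can take the place of pairs for the decoders of \cite{ssbz10}, \cite{ssbz11}, where an error costs less than two erasures.

\end{document}
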